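# A SHORT PROOF OF THE FULL RANK RECALL CRITERION FOR ALTERNATING PROJECTION NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An alternating projection neural network (APNN) completes a stored vector from some of its entries. Marks, Oh, Atlas and Ritcey showed that recall is exact when the clamped rows of the library matrix have full column rank. Their theorem covers synchronous operation, sequential operation and, if a steady state is assumed to exist, operation with clock skew. We prove it from three one-line relations for the residual, the difference between the neural states and the neural inputs. The proof uses no eigenvalues, matrix splittings, compactness or outside convergence theorems. Under the same rank condition, it applies to every update order with bounded waiting times and gives an explicit exponential rate for each. The accompanying eigenvalue theorem is also proved directly.

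## 1. INTRODUCTION

An APNN stores a library of vectors in the matrix that projects onto their span [1-3]. Some neurons are clamped to the known entries of a stored vector, and the others repeatedly replace their states by their inputs. The main theorem of Marks, Oh, Atlas and Ritcey [1] gives a rank condition under which this process recovers the missing entries.

Their proof treats each mode of operation separately. The synchronous case rests on von Neumann's alternating projection theorem [4] and a uniqueness result from [3]. The sequential case requires three lemmas and a theorem on a block of the interconnect matrix, followed by a computation with the complex eigenvectors of a triangular splitting.

We follow the residual instead. The resulting proof has these features:

(a) It has three steps. By the Pythagorean theorem, the changes of state tend to zero. Each floating state is a recent input, so the floating residuals tend to zero too. Finally, the recall error is a fixed matrix times the floating residuals.

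(b) The order of the updates is never written in matrix form. Synchronous and sequential operation are therefore a single case. Clock skew, with a steady state assumed as in [1], takes one more line.

(c) The rank condition is used once, to invert the Gram matrix of the clamped rows.

The ingredients are classical. Our contribution is the short route through them.

Section 2 reviews the closest earlier arguments. Section 3 defines the network and states the theorem, and Section 4 contains its entire proof. Section 5 treats rates, relaxation and saturation. Neither appendix is needed for the main proof.

## 2. AN OVERVIEW OF EARLIER ARGUMENTS

Apart from the proof in [1], the shortest routes to the theorem that we know are the following.

### Products of Projections

Netyanun and Solmon [5] give a brief proof of the alternating projection theorem; see also Ginat [6, Section 4.2]. It starts from Kakutani's lemma, which uses a telescoping Pythagorean sum to show that successive iterates draw together. One then identifies the fixed vectors of the product and of its adjoint, and decomposes the space accordingly. Together with a uniqueness argument, this settles synchronous operation. It does not apply as it stands to sequential operation, since updating one neuron is generally not a projection of the state. We borrow the telescoping sum and need none of the later steps.

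### Matrix Splittings

Sequential operation is a relaxed Gauss-Seidel iteration, to which the theorem of Reich and Ostrowski applies [7,8]. Ferreira [9] studied such iterations for the closely related problem of missing samples. In its short modern form [10, Section 8.3], [11], this route has four stages:

1. Show that the system matrix is positive definite.
2. Express a sweep as a splitting, and check a second definiteness condition for it.
3. Derive an energy identity for the splitting.
4. Obtain a contraction, by compactness or by bounding a triangular factor.

Our proof keeps the idea of a decreasing energy. It needs neither the splitting nor the contraction, and an explicit formula replaces the first stage.

### Least Squares Descent

The synchronous APNN is the missing value iteration of Healy and Westmacott [12]. Neal and Hinton [13] observed, for the EM algorithm in general, that updating only part of the missing data still improves a single objective. Our objective, the squared distance to a subspace, was used for interpolation by Janssen and Vries [14] and as a neural energy by Kanter and Sompolinsky [15].

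The closest general scheme is that of Luo and Tseng [16], which combines a descent inequality with a bound on the error in terms of a residual. Our proof follows that pattern but invokes none of its theorems. For the APNN the error bound is an exact formula, a form of Woodbury's identity [17], which we derive where it is used.

## 3. THE NETWORK AND THE RECALL THEOREM

Let $F$ be a real $L\times N$ matrix whose columns, the library vectors, are linearly independent. Their span is $\mathcal T$. The interconnect matrix

$$T=(t_{kp})=F(F^{\mathsf T}F)^{-1}F^{\mathsf T}$$

is the orthogonal projection onto $\mathcal T$. When the neurons are in state $s$, their inputs form the vector $Ts$. Define the *residual*

$$r=s-Ts .$$

We use the two basic properties of orthogonal projection: $Ts$ is the point of $\mathcal T$ nearest to $s$, and $F^{\mathsf T}r=0$.

### Clamping and Firing

Fix a library vector $f$, or more generally any $f\in\mathcal T$. The first $P$ neurons are *clamped* and the other $Q=L-P\ge1$ are *floating*. Subscripts $P$ and $Q$ select the corresponding rows of a vector or matrix. Every state satisfies $s_P=f_P$.

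At each time $M=0,1,2,\ldots$, some set of floating neurons *fires*:

$$s_k(M+1)=\begin{cases}[Ts(M)]_k&\text{if neuron }k\text{ fires at time }M,\\ s_k(M)&\text{otherwise.}\end{cases}\tag{1}$$

The schedule has *window* $J$ if every floating neuron fires at least once in any $J$ consecutive times. In *synchronous* operation all floating neurons fire together, and $J=1$. In *sequential* operation they fire singly in cyclic order, and $J=Q$. These are the iterations (3) and (9) of [1].

Under *clock skew*, time is continuous and each interconnect has a fixed delay. Once the signals from the clamped neurons have arrived, the floating states obey

$$s_k(t)=\sum_{p\le P}t_{kp}f_p+\sum_{p>P}t_{kp}\,s_p(t-\tau_{kp}).\tag{2}$$

**Theorem 1:** Suppose $F_P$ has full column rank.

(a) Under (1), for any schedule with a finite window and any initial floating states, $s(M)\to f$. In particular, this holds for synchronous and for sequential operation.

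(b) Under (2), if $s(t)$ has a limit as $t\to\infty$, then that limit is $f$.

### Example

Store the single vector $f=(1,1,1)^{\mathsf T}$, so that every input is the mean of the three states. Clamp the first neuron and start from $(1,0,0)^{\mathsf T}$. Firing the second neuron moves it to $1/3$, and firing it again moves it to $4/9$. A single firing is thus not a projection.

## 4. PROOF OF CONVERGENCE

### Synchronous and Sequential Operation

*Step 1: The changes of state tend to zero.* Let $d(M)=s(M+1)-s(M)$. Each entry of $s(M+1)$ is copied either from $s(M)$ or from $Ts(M)$. Hence, comparing entry by entry,

$$\|r(M)\|^2=\|d(M)\|^2+\|s(M+1)-Ts(M)\|^2\ \ge\ \|d(M)\|^2+\|r(M+1)\|^2.\tag{3}$$

The inequality holds because $Ts(M)\in\mathcal T$. Summing gives $\sum_M\|d(M)\|^2\le\|r(0)\|^2$, so $d(M)\to0$.

*Step 2: The floating residuals tend to zero.* Let $M\ge J$, and let $m$ be the last time before $M$ at which the floating neuron $k$ fired. Then $s_k(M)=[Ts(m)]_k$, so

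$$r_k(M)=[Ts(m)-Ts(M)]_k=-\sum_{j=m}^{M-1}[Td(j)]_k.\tag{4}$$

Since $m\ge M-J$, Step 1 gives $r_Q(M)\to0$.

*Step 3: The floating residuals determine the error.* For any state $s$, the vector $Ts-f$ lies in $\mathcal T$, so $s-f=r+Fc$ for some $c$. The clamped rows give $r_P=-F_Pc$. The relation $F^{\mathsf T}r=0$ then reads $F_P^{\mathsf T}F_Pc=F_Q^{\mathsf T}r_Q$. Because $F_P$ has full column rank, we can solve for $c$, and the floating rows become

$$s_Q-f_Q=Kr_Q,\qquad K=I+F_Q(F_P^{\mathsf T}F_P)^{-1}F_Q^{\mathsf T}.\tag{5}$$

By Step 2, $s(M)\to f$. This proves (a).

### Clock Skew

Passing to the limit in (2) shows that the limiting state has $r_Q=0$. By (5), that state is $f$. This proves (b). ∎

### When the Hypotheses Fail

(a) *Deficient rank.* If $F_Pc=0$ with $c\ne0$, then $f+Fc$ is correctly clamped, differs from $f$, and is unchanged by any firing. The rank condition is therefore necessary for recall from every initial state.

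(b) *No steady state.* The existence of a limit cannot be dropped from Theorem 1(b). Let the two columns of $B$ span the plane $x_1+x_2+x_3=0$, and take $F_P=B$ and $F_Q=3B$. Among the floating neurons, $t_{kk}=0.6$ and $t_{kp}=-0.3$ for $k\ne p$. Choose $\tau_{kk}=2$ and $\tau_{kp}=1$ for $k\ne p$. Then

$$s_k(t)=f_k+\zeta^{\lfloor t\rfloor},\qquad k>P,$$

solves (2) whenever $\zeta^2+0.6\,\zeta-0.6=0$. This polynomial is negative at $-1$, so it has a root below $-1$. That root gives an unbounded solution although $F_P$ has full column rank. For earlier work on iterations with delays, see [18,19].

## 5. CONVERGENCE DYNAMICS

Throughout this section $F_P$ has full column rank. Let $\kappa$ be the operator norm of $K$, and put $E(M)=\|r(M)\|^2$. Since $r$ is orthogonal to $Ts-f$, every state satisfies

$$\|r\|^2=r^{\mathsf T}(s-f)=r_Q^{\mathsf T}(s_Q-f_Q)\le\kappa\|r_Q\|^2.\tag{6}$$

### The Exponential Rate

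Consider (1) with window $J$, and let $M\ge J$. Apply the Cauchy-Schwarz inequality to (4), sum over the floating neurons, and use $\|Td\|\le\|d\|$. With (6) and (3), this gives

$$E(M)\le\kappa\|r_Q(M)\|^2\le\kappa J\sum_{j=M-J}^{M-1}\|d(j)\|^2\le\kappa J\,[E(M-J)-E(M)].$$

Thus $E(M)\le\frac{\kappa J}{1+\kappa J}E(M-J)$. Also, $E$ is nonincreasing, $E(0)\le\|s(0)-f\|^2$, and $\|s(M)-f\|^2\le\kappa^2E(M)$ by (5). Therefore, for all $M\ge0$,

$$\|s(M)-f\|^2\le\kappa^2\left(\frac{\kappa J}{1+\kappa J}\right)^{\lfloor M/J\rfloor}\|s(0)-f\|^2.\tag{7}$$

### The Exact Synchronous Rate

As in [1], let $T_4$ be the lower right $Q\times Q$ block of $T$. Since $Tf=f$, a synchronous step multiplies $s_Q-f_Q$ by $T_4$. The worst case contraction factor is thus the spectral radius $\rho$ of this symmetric matrix, which is the rate found in [1].

We also have $r_Q=(I-T_4)(s_Q-f_Q)$, so (5) says that $K=(I-T_4)^{-1}$. Appendix A shows that the eigenvalues of $T_4$ lie in $[0,1)$. Hence $\rho=1-1/\kappa$.

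### Relaxation, Saturation and Unbounded Waiting Times

Relaxed interconnects and saturating neurons are also considered in [1]. To include both, fix $0<\theta<2$ and give each floating neuron a closed interval $I_k$, possibly unbounded, that contains $f_k$. Let a firing neuron take the new state

$$s_k(M+1)=\text{the point of }I_k\text{ nearest to }s_k(M)-\theta\,r_k(M).\tag{8}$$

Rule (1) is the case $\theta=1$, $I_k=\mathbb R$. Appendix B shows that $s(M)\to f$ under (8) whenever every floating neuron fires infinitely often. This extension does use compactness.

## 6. NOTES

(a) The bound (7) is not claimed to be sharp. Finer estimates for cyclic sweeps are given by Oswald and Zhou [11]. Park [20] obtains sharp contraction factors for a broad class of such methods, including constrained ones.

(b) Theorem 1 applies to layered networks. The hidden neurons count as clamped, and $F$ is the augmented library matrix, whose clamped rows must have full column rank.

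(c) The results of [1] on training, one step convergence and the effects of hidden neurons are separate from the recall theorem and are not treated here.

## REFERENCES

1. R.J. Marks II, S. Oh, L.E. Atlas and J.A. Ritcey, "Homogeneous and layered alternating projection neural networks," in **Real-Time Signal Processing for Industrial Applications**, B. Javidi, ed., SPIE vol. 960, pp. 217-232, 1989.

2. R.J. Marks II, L.E. Atlas, S. Oh and J.A. Ritcey, "The performance of convex set projection based neural networks," Neural Information Processing Systems, pp. 534-543, 1987.

3. R.J. Marks II, "A class of continuous level associative memory neural nets," Appl. Opt., vol. 26, pp. 2005-2010, 1987.

4. J. von Neumann, **The Geometry of Orthogonal Spaces**, Princeton University Press, 1950.

5. A. Netyanun and D.C. Solmon, "Iterated products of projections in Hilbert space," Amer. Math. Monthly, vol. 113, pp. 644-648, 2006.

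6. O. Ginat, "The method of alternating projections," arXiv:1809.05858.

7. E. Reich, "On the convergence of the classical iterative method of solving linear simultaneous equations," Ann. Math. Statist., vol. 20, pp. 448-451, 1949.

8. A.M. Ostrowski, "On the linear iteration procedures for symmetric matrices," Rend. Mat. Appl., vol. 14, pp. 140-163, 1954.

9. P.J.S.G. Ferreira, "Noniterative and fast iterative methods for interpolation and extrapolation," IEEE Trans. Signal Processing, vol. 42, pp. 3278-3282, 1994.

10. H. Kahl, "Symmetric matrices: theory and applications," arXiv:1408.5923.

11. P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727.

12. M. Healy and M. Westmacott, "Missing values in experiments analysed on automatic computers," Appl. Statist., vol. 5, pp. 203-206, 1956.

13. R.M. Neal and G.E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in **Learning in Graphical Models**, M.I. Jordan, ed., Kluwer, pp. 355-368, 1998.

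14. A.J.E.M. Janssen and L.B. Vries, "Interpolation of band-limited discrete-time signals by minimizing out-of-band energy," Proc. IEEE ICASSP, 1984.

15. I. Kanter and H. Sompolinsky, "Associative recall of memory without errors," Phys. Rev. A, vol. 35, pp. 380-392, 1987.

16. Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," Ann. Oper. Res., vol. 46, pp. 157-178, 1993.

17. W.W. Hager, "Updating the inverse of a matrix," SIAM Review, vol. 31, pp. 221-239, 1989.

18. D. Chazan and W. Miranker, "Chaotic relaxation," Linear Algebra Appl., vol. 2, pp. 199-222, 1969.

19. S. Oh, L.E. Atlas, R.J. Marks II and D.C. Park, "Effects of clock skew in iterative neural network and optical feedback processors," Proc. IEEE International Conference on Neural Networks, San Diego, 1988.

20. J. Park, "A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization," arXiv:2612.49630.

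21. L. Elsner, I. Koltracht and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," Numer. Math., vol. 62, pp. 305-319, 1992.

## APPENDIX A: *The Eigenvalues of $T_4$*

The following statement combines Lemma 2 and Theorem 1 of [1, Appendix A]. The proof is the standard equality case of $\|Te\|\le\|e\|$. Let $\nu$ denote nullity.

**Theorem 2:** Whatever the rank of $F_P$, the eigenvalues of $T_4$ lie in $[0,1]$, and the multiplicity of the eigenvalue one is $\nu(I-T_4)=\nu(F_P)$. In particular, all eigenvalues are less than one exactly when $F_P$ has full column rank.

**Proof:** Given $x\in\mathbb R^Q$, let $e$ have $e_P=0$ and $e_Q=x$. Then

$$x^{\mathsf T}T_4x=\|Te\|^2=\|x\|^2-\|e-Te\|^2.$$

The symmetric matrix $T_4$ therefore has its eigenvalues in $[0,1]$, and $T_4x=x$ forces $Te=e$. Conversely, the floating rows of $Te=e$ read $T_4x=x$. Thus $T_4x=x$ exactly when $e=Fc$ for some $c$, and such a $c$ has $F_Pc=0$. Since $F$ is injective, $c\mapsto F_Qc$ is an isomorphism from the null space of $F_P$ onto that of $I-T_4$. By symmetry, the dimension of the latter is the multiplicity of the eigenvalue one. ∎

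## APPENDIX B: *Convergence with Relaxation, Saturation and Unbounded Waiting Times*

**Theorem 3:** Suppose that $F_P$ has full column rank, $0<\theta<2$, and $f_k\in I_k$ for each floating neuron. If every floating neuron fires infinitely often under rule (8), then $s(M)\to f$ from any initial floating states.

The device of trapping the iterates near a cluster point is familiar from the theory of paracontractions [21].

**Proof:** Start the clock after every floating neuron has fired, so that $s_k(M)\in I_k$ throughout. Each entry of the change of state then has the form $d_k=-\theta_kr_k$ with $0\le\theta_k\le\theta$. Hence $r^{\mathsf T}d\le-\|d\|^2/\theta$. Since $r(M+1)=(I-T)[r(M)+d(M)]$,

$$E(M+1)\le\|r(M)+d(M)\|^2\le E(M)-\left(\frac2\theta-1\right)\|d(M)\|^2.$$

So $E$ is nonincreasing, $d(M)\to0$, and the states are bounded by (5).

Let $z$ be a cluster point of the states, with residual $w=(I-T)z$. Then $E(M)\to\|w\|^2$. Call a floating neuron *restless* if firing it in state $z$ would change its value. By (8), a floating neuron $k$ that is not restless satisfies

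$$w_k(y-z_k)\ge0\quad\text{for all }y\in I_k.\tag{B1}$$

We show that no neuron is restless. By continuity, firing a restless neuron in any state sufficiently near $z$ produces a change bounded away from zero. Since $d(M)\to0$, there are $\delta>0$ and $M_0$ such that no restless neuron fires at a time $M\ge M_0$ with $\|s(M)-z\|<\delta$. Choose $m\ge M_0$ with $s(m)$ so close to $z$ that

$$\kappa^2\big[E(m)-\|w\|^2+2\|w\|\,\|s(m)-z\|\big]<\delta^2.\tag{B2}$$

Let $M\ge m$, and suppose that no restless neuron fired at the times $m,\ldots,M-1$. In the sum $w^{\mathsf T}(s(M)-z)$, the clamped terms vanish, the restless terms are unchanged since time $m$, and the others are nonnegative by (B1). Thus

$$w^{\mathsf T}(s(M)-z)\ge-\|w\|\,\|s(m)-z\|.$$

Apply (5) to $s(M)$ and to $z$, and subtract. Using $Tw=0$ and then (B2), we obtain

$$\|s(M)-z\|^2\le\kappa^2\|r(M)-w\|^2=\kappa^2\big[E(M)-\|w\|^2-2w^{\mathsf T}(s(M)-z)\big]<\delta^2.$$

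So no restless neuron fires at time $M$ either. By induction, none fires from time $m$ onward. Every floating neuron fires infinitely often, so none is restless.

We may therefore take $y=f_k$ in (B1) for every floating neuron. By (6), $\|w\|^2=w^{\mathsf T}(z-f)\le0$. Hence $E(M)\to0$, and (5) gives $s(M)\to f$. ∎
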